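\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}
\newcommand{\bin}{\{0,1\}}
\newcommand{\Dfs}[1]{D_{\mathrm{FS}}^{#1}}
\newcommand{\Cfs}[1]{C_{\mathrm{FS}}^{#1}}
\newcommand{\uh}{\upharpoonright}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sharp Size Thresholds for Finite-State Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence is finite-state deep if, whatever size $k$ is allowed to a finite-state transducer, some larger size $k'$ gives linearly shorter descriptions of infinitely many of its prefixes. Jordon and Moser built a sequence with depth level arbitrarily close to $1$ that is neither pushdown deep nor Lempel-Ziv deep, using a $k'$ that is a tower of exponentials in $k$. This paper asks how small $k'$ can be, with size measured in their binary representation. For all large $k$, we show that $k'=(1+\varepsilon)k$ suffices for level $1-\varepsilon$, and that $k'=k+k(\log\log k)^5/\log k$ suffices for every level below $1/2$. The second bound is nearly optimal, as every positive level requires $k'-k=\Omega(k/\log k)$. For lossless compressors measured by their number of states there is no such lower bound: for infinitely many $s$, passing from $s$ to $s+1$ states can lower the compression ratio by an absolute constant. One sequence realises all of these gaps while being neither pushdown deep nor Lempel-Ziv deep.
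\end{abstract}

\section{Introduction}

Bennett's logical depth \cite{Bennett} singles out data whose regularities can only be exploited with large resources. Doty and Moser \cite{DM} carried the idea over to finite automata, where the resource is the size of the machine. Write $\Dfs{k}(x)$ for the length of a shortest input from which a transducer of size at most $k$ prints $x$. A sequence $S$ has finite-state depth level at least $\alpha$ if for every $k$ there is a $k'$ with
\[
\Dfs{k}(S\uh n)-\Dfs{k'}(S\uh n)\ge\alpha n\quad\text{for infinitely many }n.
\]
Jordon and Moser \cite{JM20,JM} compared this notion with notions based on pushdown compressors and on the Lempel-Ziv algorithm. In \cite{JM} they fix a binary representation of transducers, and construct a sequence which attains every level below $1$ but is neither pushdown deep nor Lempel-Ziv deep (Theorems 4.6 and 5.6 there).

The level in that result cannot be raised. What can be improved is the advantage $k'-k$ given to the second transducer. Doty and Moser use a doubly exponential $k'$, and Jordon and Moser a tower. Both repeat a random string that only the larger machine can store. Tuning this idea gives $k'=O(k/\varepsilon)$ at level $1-\varepsilon$, but it gives no sharp threshold, since a machine that stores part of the string earns the same part of the gain.

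In this paper we show that the gain can instead be all or nothing, and we bound how suddenly it can appear. Put
\[
w(k)=\frac{k(\log\log k)^5}{\log k}.
\]
With sizes taken in the representation of \cite{JM}, and for all large $k$, we prove the following.
\begin{itemize}
\item For every $\varepsilon>0$ there is a $c>0$ such that $ck/\log k$ extra bits of transducer never save more than $\varepsilon|x|$ bits on any string $x$ (Theorem \ref{thm:lower}).
\item There is a sequence on which $w(k)$ extra bits give every depth level below $1/2$, and $\varepsilon k$ extra bits give level $1-\varepsilon$ (Theorem \ref{thm:main}).
\end{itemize}
For levels below $1/2$, the least possible advantage is thus $k/\log k$ up to a power of $\log\log k$.

The pushdown and Lempel-Ziv notions of \cite{JM} use lossless compressors rather than decompressors, so we also examine these. Following Ziv and Lempel \cite{ZL}, we measure a compressor by its number of states. On the same sequence, for all large $s$, $w(s)$ extra states take the compression ratio of infinitely many prefixes from nearly $1$ to nearly $0$. Here the analogue of the lower bound fails completely. For infinitely many $s$, a \emph{single} extra state takes the ratio from nearly $1$ to below $1-\alpha$, where $\alpha>0$ is a small absolute constant (Theorem \ref{thm:one}). We do not know whether this $\alpha$ can be close to $1$, or whether $w(k)$ extra bits suffice for finite-state depth levels above $1/2$.

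The closest earlier work on size hierarchies is by Calude, Salomaa and Roblot \cite{CSR1,CSR2}, whose encoding is the basis of the one in \cite{JM}. They show that the number of states needed in minimal descriptions of strings is unbounded. Their measure adds the size of the machine to the length of its input, and we do not address their conjecture that its hierarchy is strict at every level. Gagie \cite{Gagie} uses repeated random de Bruijn strings to bound the memory of one-pass compressors, up to a small loss in the exponent.

Our sequences record walks on an automaton, together with checks on the state reached. A machine that cannot follow the whole automaton gets lost, and then the checks look random to it. The use of extractors against bounded memory comes from Nisan and Zuckerman \cite{NZ}. Lemma \ref{lem:test} is a reconstruction argument in the manner of Gennaro and Trevisan \cite{GT}. Classifying states by how concentrated their posterior distribution is, as we do in Section \ref{sec:one}, is an idea from Raz's memory lower bounds \cite{Raz}.

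\section{Preliminaries}

\subsection{Notation}

Strings and sequences are binary, and logarithms are to base $2$. The empty string is $\lambda$, and $S\uh n$ is the prefix of $S$ of length $n$. We write $K(x\mid y)$ for plain conditional Kolmogorov complexity. The quantifiers $\forall^\infty$ and $\exists^\infty$ mean ``for all but finitely many'' and ``for infinitely many''.

Two tail bounds are used. If $X$ counts the successes in independent batches of draws without replacement, with $n$ draws in all, then
\begin{equation}\label{eq:hoeff}
\Pr[X\ge \E X+\eta n]\le e^{-2\eta^2n}
\end{equation}
\cite[Theorems 2 and 4]{Hoeffding}. If $X_1,\dots,X_B$ are independent real $N\times N$ random matrices with mean zero and operator norm at most $1$, then
\begin{equation}\label{eq:tropp}
\Pr\big[\|X_1+\dots+X_B\|\ge B/2\big]\le 2Ne^{-B/32}
\end{equation}
(\cite[Theorem 1.3]{Tropp}, applied to self-adjoint dilations).

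\subsection{Finite-State Transducers}

A \emph{finite-state transducer (FST)} $T$ has finitely many states, one of which is the start state. For each state and input bit it has one transition, which specifies a next state and an output string. We write $T(x)$ for the total output on input $x$. An FST is \emph{information lossless} (an ILFST) if $T(x)$ and the final state together determine $x$.

\begin{definition}
$\Cfs{s}(x)$ is the least value of $|C(x)|$ over all ILFSTs $C$ with at most $s$ states.
\end{definition}

We may assume that all states of an ILFST are reachable. It then remains lossless when started from any state, so $\Cfs{s}(xy)\ge\Cfs{s}(y)$. The next lemma supplies both of the compressors that we build.

\begin{lemma}\label{lem:check}
Suppose the states of an automaton are divided into layers $0,\dots,P-1$, the start state is in layer $0$, and every transition leads to the next layer modulo $P$. Suppose each state in the last $t$ layers has an \emph{expected bit}, and let $g$ divide $t$. Then some ILFST with these states and transitions outputs
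\[
P-t+t/g+e\,(1+\lceil\log g\rceil)
\]
bits on each pass through the layers in which it reads $e$ unexpected bits.
\end{lemma}

\begin{proof}
In the first $P-t$ layers, copy the input. Split the other layers into groups of $g$. On an unexpected bit, output $1$ followed by its position in the group. At the end of each group, output $0$. A decoder that simulates the automaton can parse this from left to right. The layer of the final state tells it how much of an unfinished group has been read.
\end{proof}

\subsection{Binary Representation of FSTs}

The \emph{size} of an FST is the length of its description in the representation of \cite[Section 3.1]{JM}. Only the following accounting is needed. The $m$ states are \emph{named} by the binary expansions of $1,\dots,m$. A transition with output $u$ costs $2|u|+2$ bits. Unless it is a loop, it also costs twice the length of the name of its target. The pointer to the start state costs at most $2\log m+4$ bits.

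\begin{definition}
$\Dfs{k}(x)$ is the least $|y|$ such that $T(y)=x$ for some FST $T$ of size at most $k$.
\end{definition}

A sequence is \emph{PD-deep} if, for some $\alpha>0$, every lossless unary-stack pushdown compressor is beaten by some lossless pushdown compressor by $\alpha n$ bits on almost every prefix. It is \emph{LZ-deep} if, for some $\alpha>0$, every ILFST is beaten in this way by the Lempel-Ziv 78 algorithm \cite{JM}. In both cases the identity is among the compressors to be beaten.

\section{A Lower Bound on the Size Gap}

We first show that a transducer can always be made somewhat smaller at little cost. The idea is to cut out a rarely used part and let the input spell out what that part would have printed. The input must then steer the computation back, and the difficulty is that the steering mechanism is nearly as large as the part removed.

\begin{theorem}\label{thm:lower}
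$(\forall\varepsilon>0)(\exists c>0)(\forall^\infty k)(\forall x\in\bin^*)\quad \Dfs{k}(x)-\Dfs{k+ck/\log k}(x)\le\varepsilon|x|.$
\end{theorem}

\begin{proof}
Let $k$ be large, $r=\lceil\log k\rceil$ and $p=\eta/r$, where $\eta$ is a small constant. Let $T$ have size at most $k$, and let $T(y)=x$ with $|y|=\Dfs{k}(x)\le|x|$. We build an FST of size $k-\Omega(pk)$ that prints $x$ from $|y|+O(\eta|x|)$ bits, with absolute implied constants. Applying this at size $k+ck/\log k$ gives the theorem.

Deleting states and closing the gaps in the numbering lengthens no name. So we may assume that all $m\le k/4$ states of $T$ are reachable. We may also assume that $T$ has size more than $k/2$.

We add a state called the \emph{hub}. From the hub, input $0b$ prints $b$ and returns, using one auxiliary state. Input $1$ enters a balanced binary tree whose leaves are a chosen set of \emph{landing states}. All names have at most $r+1$ bits, so this costs $O(r)$ bits plus $4r+8$ bits per landing state. We give the hub a name of length $O(\log r)$. If $m<r^4$ such a name is free. Otherwise one of the first $r^4$ states has in-degree at most $k/r^4$, and renaming it costs $O(k/r^3)$ bits.

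Call an output \emph{long} if it has at least $8r$ bits.

\emph{Case 1: the long outputs have total length at least $k/8$.} Cut them into pieces with between $8r$ and $16r$ bits. There are at least $k/(128r)$ pieces. Remove the fraction $p$ (rounded up) of the pieces that are printed least often on input $y$. To remove a piece, let its transition print only the part before it and go to the hub. Add a new landing state, one of whose transitions prints the part after the piece and goes to the old target. The other is a loop with empty output. This adds at most $7r$ bits and saves at least $16r$, so the total saving is $\Omega(pk)$. Removed pieces are printed at most $2p|x|/(8r)$ times, and each printing now needs $O(r)$ more input bits.

\emph{Case 2: otherwise.} Apart from long outputs, each transition costs at most $19r$ bits. Hence $m\ge k/(160r)$. Call a state \emph{special} if it is the start state, its number is at most $k/r^3$, or its in-degree exceeds $r^3$. There are $O(k/r^3)$ special states, and we make them all landing states, at a cost of $O(k/r^2)=o(pk)$ bits. Every other state has a name of length $r-O(\log r)$.

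A spanning tree directed away from the start state has maximum degree $3$, so it has a matching with at least $(m-1)/3$ edges. We can therefore partition the non-special states into \emph{clusters}, which are singletons or pairs joined by a transition, with at least $m/4$ pairs. Delete each cluster independently with probability $p$. Redirect to the hub every transition from a kept state to a deleted state. Make every kept target of a deleted state a landing state.

Let $e$ be a non-loop transition from $u$ to a non-special state $v$. For an absolute constant $c_1$, the saving due to $e$ is at least
\[
Z_e=(2r-c_1\log r)\,\mathbf 1[u\text{ or }v\text{ is deleted}]-(4r+8)\,\mathbf 1[u\text{ is deleted and }v\text{ is not}].
\]
If $u$ and $v$ share a cluster, then $\E Z_e\ge pr$. If $u$ is special, then $\E Z_e\ge0$. Otherwise the two events have probabilities $2p-p^2$ and $p-p^2$, so $\E Z_e\ge-O(p\log r)$. Thus $\E\sum_eZ_e\ge pmr/5$. Each $Z_e$ is $O(r)$ in absolute value and is independent of all but $O(r^3)$ of the others, so the sum has variance $O(mr^5)$. By Chebyshev's inequality, it is at least $pmr/6=\Omega(pk)$ with probability more than $1/2$.

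When the computation on $y$ enters a deleted state, we use the hub to copy its output until it returns to a kept state, and then land there. The expected number of such entries is at most $p|y|$, and the expected number of copied bits is at most $p|x|$. By Markov's inequality, the extra input has length $O(pr|x|)=O(\eta|x|)$ with probability more than $1/2$. Some choice of clusters meets both bounds.
\end{proof}

\section{A Sharp Threshold}

This section builds strings that nearly meet the bound of Theorem \ref{thm:lower}. Each describes walks on a random graph with about $M$ edges. The graph takes about $M\log M$ bits to write down, and we show that slightly fewer bits are of no use for compression, however they are chosen.

\subsection{Walks with Labels}

For a large integer $M$ put
\[
r=\log M,\qquad L=\lceil4\log r\rceil,\qquad B=2^L,\qquad W=L+L^2,\qquad N=\lfloor M/B\rfloor.
\]
Let $V=\{0,\dots,N-1\}$. Fix a map $F:V\to\bin^{L^2}$ that takes each value at most $2N/2^{L^2}$ times. Given permutations $f_i$ of $V$, indexed by $i\in\bin^L$, we call a pair $(a,i)$ an \emph{entry}. Its \emph{round} is the string
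\[
\rd(a,i)=i\cdot F(f_i(a))\in\bin^W.
\]

\begin{lemma}\label{lem:perms}
For large $M$ the permutations can be chosen with the following properties.
\begin{enumerate}
\item The operator $(Q\varphi)(a)=\E_i\,\varphi(f_i(a))$ has norm at most $1/2$ on functions of mean zero.
\item If $H\subseteq\bin^W$ and $|H|\le2^W/L$, then fewer than $2^W$ points $a$ have $\Pr_i[\rd(a,i)\in H]\ge3/L$.
\item $K((f_i)_i\mid M)\ge Mr-O(ML)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the permutations uniformly and independently. Since $B\ge r^4$, property 1 fails with probability $o(1)$, by \eqref{eq:tropp} applied to the centred permutation matrices.

For property 2, fix $H$ and a set $U$ of $u=2^W$ points. The number of entries $(a,i)$ with $a\in U$ and $\rd(a,i)\in H$ has mean at most $2uB/L$. By \eqref{eq:hoeff}, it reaches $3uB/L$ with probability at most $e^{-2uB/L^2}$. There are at most $(2N)^u$ pairs $(U,H)$, so property 2 fails with probability $o(1)$.

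Finally, three quarters of all choices have complexity at least $B\log N!-O(1)=Mr-O(ML)$.
\end{proof}

Fix such permutations. A \emph{walk} starts at a uniform $a_0\in V$, uses independent uniform indices $i_1,i_2,\dots$, and sets $a_j=f_{i_j}(a_{j-1})$. It \emph{uses} the entry $(a_{j-1},i_j)$ at step $j$, and prints $x_j=\rd(a_{j-1},i_j)$. Let $\mu_q$ be the distribution of $x_1\cdots x_q$. Every $a_j$ is uniform and independent of the whole index sequence, because the $f_i$ are permutations.

\begin{lemma}\label{lem:hit}
A walk of $\ell$ steps avoids a set of entries of density $\beta>0$ with probability at most $5/(\beta\ell)$.
\end{lemma}

\begin{proof}
Let $\chi_j$ indicate that step $j$ uses an entry of the set. Let $\varphi(a)=\E[\chi_j\mid a_j=a]$ and $\psi(a)=\E[\chi_j\mid a_{j-1}=a]$. Both functions take values in $[0,1]$ and have mean $\beta$. For $j<j'$, property 1 gives
\[
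\mathrm{Cov}(\chi_j,\chi_{j'})=\langle\varphi-\beta,\,Q^{j'-j-1}(\psi-\beta)\rangle\le2^{-(j'-j-1)}\beta.
\]
So $\sum_j\chi_j$ has mean $\beta\ell$ and variance at most $5\beta\ell$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Small Sets with Short Descriptions}

The following lemma is the main step. A small set that contains many printed strings lets us guess where the walk is. Such guesses in turn recover nearly all of the permutations.

\begin{lemma}\label{lem:test}
Fix $c\ge1$ and $\delta>0$. Let $M$ be large, $q=\lceil cr/W\rceil$ and $d=qW$. If $E\subseteq\bin^d$ satisfies
\[
|E|\le2^d/M\qquad\text{and}\qquad K(E\mid M)\le Mr-ML^4,
\]
then $\mu_q(E)\le\delta$.
\end{lemma}

\begin{proof}
Suppose $\mu_q(E)>\delta$. Implied constants may depend on $c$ and $\delta$. Let $\ell_*$ be the largest power of two that is at most $r/(4W)$.

\emph{Guessing the position.} Let $\nu$ be the uniform distribution on $E$. For a string $h$ whose length is a multiple of $W$ and less than $d$, put
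\[
H(h)=\{y\in\bin^W:\nu(y\mid h)\ge L2^{-W}\},\qquad U(h)=\{a:\Pr_i[\rd(a,i)\in H(h)]\ge3/L\}.
\]
Here $\nu(y\mid h)$ is the probability that $h$ is continued by $y$, taken to be $0$ if $h$ has no extension in $E$. We have $|H(h)|\le2^W/L$, and so $|U(h)|<2^W$ by property 2.

Say that round $j$ is \emph{foreseen} if $x_j\in H(x_1\cdots x_{j-1})$. For $x_1\cdots x_q\in E$,
\[
\prod_{j=1}^q2^W\nu(x_j\mid x_1\cdots x_{j-1})=2^d/|E|\ge2^r.
\]
Each factor is at most $2^W$, and is less than $L$ if the round is not foreseen. As $q\log L=o(r)$, at least $3r/(4W)$ rounds are foreseen. At least $r/(2W)\ge q/(4c)$ of these come after round $\ell_*$. Hence there is an $s\ge\ell_*$ such that round $s+1$ is foreseen with probability at least $\delta/(4c)$. The index $i_{s+1}$ is independent of the past, so
\[
\Pr[a_s\in U(x_1\cdots x_s)]\ge\delta/(4c)-3/L\ge\theta,\qquad\text{where }\theta=\delta/(8c).
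\]

Let $\ell\in\{1,2,4,\dots,\ell_*\}$. For each $a$, let $h_\ell(a)$ be a value of $x_1\cdots x_{s-\ell}$ that maximises the probability of the last event, given that value and $a_{s-\ell}=a$. Let $U_\ell(a)$ be the union of the sets $U(h_\ell(a)y)$ over all $y\in\bin^{\ell W}$. Then $|U_\ell(a)|\le2^{2\ell W}$. Say that a walk of $\ell$ steps \emph{succeeds} if $a_\ell\in U_\ell(a_0)$. By the Markov property, this has probability at least $\theta$.

\emph{Witnesses.} Call an entry \emph{bad} if, for every $j\le\ell$, the probability of success given that step $j$ uses this entry is below $\theta/(2\ell)$. A walk succeeds and uses a bad entry with probability at most $\theta/2$. So it avoids all bad entries with probability at least $\theta/2$. By Lemma \ref{lem:hit}, the bad entries have density at most $10/(\theta\ell)$.

Choose $\lceil2\ell^2/\theta\rceil$ words of $\ell$ indices at random. A \emph{witness of level $\ell$} for an entry $(a,i)$ consists of one of these words and a position $j$ such that the following walk succeeds: its indices are those of the word, except that $i_j=i$, and it has $a_{j-1}=a$. Given the entry used at step $j$, the other indices of a random walk are uniform and independent. So an entry that is not bad lacks a witness with probability at most $e^{-\ell}\le1/\ell$. We may therefore fix the words so that at most a fraction $11/(\theta\ell)$ of all entries have no witness of level $\ell$.

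\emph{Describing the permutations.} We write down the following.
\begin{itemize}
\item A shortest description of $E$, the number $s$, and all the labels $F(f_i(a))$. This takes $K(E\mid M)+O(ML^2)$ bits and determines every $U(h)$.
\item All the strings $h_\ell(a)$. This takes $O(NrL)=O(M)$ bits and determines every $U_\ell(a)$.
\item The chosen words, and the whole of $f_i$ for every index $i$ in them. There are $O(r^3)$ such indices, so this takes $O(Nr^4)=O(M)$ bits.
\item For each entry $(a,i)$ with a witness, one of least level $\ell$, and the rank of the walk's endpoint $a_\ell$ in $U_\ell(a_0)$. This takes $O(\ell W)$ bits.
\item For each other entry, the value $f_i(a)$, in $r+O(1)$ bits.
\end{itemize}
Given a witness, the decoder finds $a_0$ by inverting known permutations, starting from $a$. It reads $a_\ell$ from $U_\ell(a_0)$, and inverts known permutations again to find $a_j=f_i(a)$.

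Level $\ell$ is the least level for an $O(1/\ell)$ fraction of the entries. So each of the at most $L$ levels contributes $O(MW)$ bits. Entries with no witness contribute $O(Mr/\ell_*)=O(MW)$ bits. In total,
\[
K((f_i)_i\mid M)\le Mr-ML^4+O(ML^3),
\]
which contradicts property 3.
\end{proof}

\subsection{Application to Transducers}

We now replace the random walk by a single string. Form a directed multigraph on $V$ with one edge for each walk of $\lceil r\rceil!$ steps. In-degrees equal out-degrees, and the graph is connected by property 1. Let $z_M$ be the string printed along an Euler circuit from $0$. For every $q\le r$, cutting $z_M$ into blocks of $q$ rounds gives blocks with empirical distribution exactly $\mu_q$.

\begin{theorem}\label{thm:strings}
Let $0<\varepsilon<1/2$. For all large $M$, the following hold for all $x\in\bin^*$ and $j\ge1$, with $z=z_M^j$.
\begin{enumerate}
\item If $k\le(1-\varepsilon)4Mr$, then $\Dfs{k}(xz)\ge(1-\varepsilon)|z|$.
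\item If $k\le4Mr-8ML^4$, then $\Dfs{k}(xz)\ge(1/2-\varepsilon)|z|$.
\item If $s\le M(1-2L^4/r)$, then $\Cfs{s}(xz)\ge(1-\varepsilon)|z|$.
\item $\Dfs{k'}(xz)\le2|x|+1+\varepsilon|z|$ for some $k'=4Mr+O(ML^2)$ depending only on $M$.
\item A strongly connected ILFST with at most $M(1+1/r)$ states, depending only on $M$, outputs at most $\varepsilon|z|$ bits on $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/2$ and $c=4/\delta$, and take $q$ and $d$ from Lemma \ref{lem:test}. Then $\delta d\ge4r$ and $d\le2cr$. Cut $z$ into blocks of length $d$.

We use the following observation twice. A transition graph with $m$ states, all reachable, can be described up to isomorphism in $m\log m+O(m)$ bits. It suffices to give the shape of a spanning tree and the targets of the other $m+1$ transitions.

\emph{Part 3.} Let $C$ be an ILFST with at most $s$ states. Let $E$ be the set of strings of length $d$ on which $C$, started from some state, outputs at most $(1-\delta)d$ bits. By losslessness, $|E|\le s^22^{(1-\delta)d+1}\le2^d/M$. The set $E$ is determined by the transition graph and the output lengths, capped at $d$. So $K(E\mid M)\le sr+O(ML)\le Mr-ML^4$. By Lemma \ref{lem:test}, at most a fraction $\delta$ of the blocks lie in $E$. Hence $C$ outputs at least $(1-\delta)^2|z|$ bits while reading $z$.

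\emph{The skeleton of a decompressor.} Let $T$ have size at most $k\le4Mr$. Suppose it has $m$ reachable states, whose outputs have total length $Y$. Its \emph{skeleton} is the transition graph on these states together with the output lengths. We claim that the skeleton can be described in
\begin{equation}\label{eq:skel}
k/4-Y/2+O(ML)
\end{equation}
bits.

The edges of a spanning tree have distinct targets, so their targets' names have total length at least $\log(m-1)!=m\log m-O(m)$. In particular $m\le3M$. Let $X$ be the total length of the names on the other non-loop transitions of these states. Counting the bits in the description of $T$ gives
\[
X+m\log m\le k/2-Y+O(M).
\]
The graph has one description with $m\log m+O(M)$ bits. It has another with $X+O(ML)$ bits: give the tree and the length of each state's name, and specify each remaining target by its name length and its rank among the states with that name length. The shorter of the two meets \eqref{eq:skel}. The $2m$ output lengths sum to at most $4Mr$, so by concavity of the logarithm they take $O(ML)$ further bits. This proves the claim.

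In a computation of $T$ that prints $xz$, let the \emph{cost} of a block be the number of transitions after the one printing its first bit, up to and including the one printing its last bit. The costs of the blocks sum to at most the input length. A block of cost at most $b$ is specified by a position in an output of $T$ and at most $b$ input bits. So there are at most $k2^{b+1}$ ways of printing such a block.

\emph{Part 2.} Reveal the skeleton, and the first, third, fifth, \dots\ bits of every output. By \eqref{eq:skel} this takes $k/4+O(ML)\le Mr-ML^4$ bits. Let $E$ be the set of strings that agree with the revealed bits in some way of printing a block at cost at most $(1/2-\delta)d$. No two consecutive printed bits are both hidden, so
\[
|E|\le k\,2^{(1/2-\delta)d+1}\,2^{(d+1)/2}\le2^d/M.
\]
By Lemma \ref{lem:test}, the input has at least $(1-\delta)(1/2-\delta)|z|$ bits.

\emph{Part 1.} Call an output \emph{short} if it has at most $\varepsilon r/24$ bits. The short outputs have total length at most $\varepsilon Mr/4$. Concatenate the others and cut the result into at most $G$ pieces of length $\lceil2Mr/G\rceil$, the last possibly shorter. Here $G$ is a constant to be chosen. A block overlaps at most $J=48c/\varepsilon+2$ printed outputs that are not short, so it uses at most $2J$ pieces. Choose $G$ so that $2J$ pieces have total length at most $\varepsilon Mr/4$.

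For a set $\Gamma$ of at most $2J$ pieces, let $E_\Gamma$ be the set of blocks that can be printed at cost at most $(1-\delta)d$ using only short outputs and bits from $\Gamma$. Then $|E_\Gamma|\le k2^{(1-\delta)d+1}\le2^d/M$. By \eqref{eq:skel},
\[
K(E_\Gamma\mid M)\le(1-\varepsilon/2)Mr+O(ML)\le Mr-ML^4.
\]
Apply Lemma \ref{lem:test} with the same $c$ and with $\delta2^{-G}$ in place of $\delta$. The union of the sets $E_\Gamma$ then has measure at most $\delta$. So the input has at least $(1-\delta)^2|z|$ bits.

\emph{Part 4.} Take the states $(a,u)$ with $a\in V$ and $|u|<L$, where $u$ records the part of an index read so far. The transition that completes the index $i$ prints $\rd(a,i)$ and moves to $(f_i(a),\lambda)$. The other transitions print nothing. Two further states first copy $x$, at two input bits per bit, and then enter $(0,\lambda)$ on one more bit. This FST has at most $M+2$ states and at most $MW+2$ output bits, so its size is $4Mr+O(ML^2)$. It reads $L$ bits per round, and $L/W\to0$.

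\emph{Part 5.} Use the states $(a,u)$ again, starting at $(0,\lambda)$. After reading $i$, pass through a chain of $L^2$ states that remember $f_i(a)$ and expect the bits of $F(f_i(a))$. Then move to $(f_i(a),\lambda)$. There are $N(B-1+L^2)\le M(1+1/r)$ states, and the automaton is strongly connected by property 1. Lemma \ref{lem:check} with $g=L^2$ gives $L+1$ output bits per round.
\end{proof}

\section{Separation by a Single State}\label{sec:one}

The proof of Theorem \ref{thm:lower} relies on the input being able to steer a decompressor back on course. A compressor receives no such help. The next result shows that this can make one missing state fatal. A smaller machine must occasionally lose track of our automaton, and we show that it recovers far more slowly than it gets lost.

\begin{theorem}\label{thm:one}
There is an $\alpha>0$ such that the following holds for every $\varepsilon>0$ and all large integers $r$, with $s=9r2^r$. There are a sequence $X_r$ and a strongly connected ILFST $A_r$ with $s$ states, both independent of $\varepsilon$, such that
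\[
\liminf_{n\to\infty}\frac{\Cfs{s-1}(X_r\uh n)}{n}\ge1-\varepsilon\qquad\text{and}\qquad\lim_{n\to\infty}\frac{|A_r(X_r\uh n)|}{n}\le1-\alpha.
\]
\end{theorem}

\subsection{The Automaton}

Let $\beta\le1/16$ be a small absolute constant, to be fixed later. Put $N=2^r$, $P=9r$, $\ell=2P$ and $t=4\lfloor\beta r\rfloor$. Let $\F$ be the field with $N$ elements, with a fixed basis over $\F_2$, and let $\gamma$ generate its multiplicative group. The automaton $A$ has states $(j,a)$ with $0\le j<P$ and $a\in\F$, and starts at $(0,0)$. On reading a bit $b$ it moves to the next layer modulo $P$ and updates $a$ as follows.
\begin{itemize}
\item In the $r$ \emph{multiplying} layers $j<r$, it replaces $a$ by $\gamma^{2^jb}a$.
\item In the next $8r-t$ \emph{adding} layers, it replaces $a$ by $a+by_j$, for a fixed $y_j\in\F$.
\item In the last $t$ \emph{checking} layers, it leaves $a$ unchanged. The expected bits are the first $t$ coordinates of $a$.
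\end{itemize}
Every input word permutes the $s$ states. We write $uw$ for the state reached from $u$ on the word $w$.

We choose the $y_j$ so that, for any two runs of $3r$ consecutive adding layers starting at $j<j'$, the vectors $(y_{j+i},y_{j'+i})$ with $0\le i<3r$ span $\F^2$ over $\F_2$. A random choice works. Indeed, a fixed non-zero linear functional on $\F^2$ vanishes on all these vectors with probability $2^{-3r}$, as each equation involves a new $y$. There are at most $64r^22^{2r}$ cases to consider.

\begin{lemma}\label{lem:mix}
Let $w$ be a uniformly random word of a fixed length at least $\ell$. For each state $u$, the state $uw$ is uniform on its layer. For $u\ne u'$ and all $v,v'$, we have $\Pr[uw=v,\ u'w=v']\le2/N^2$.
\end{lemma}

\begin{proof}
The $y_j$ span $\F$, so $uw$ is uniform on its layer even after we fix all bits read outside the adding layers.

Suppose $u$ and $u'$ are in the same layer. The difference of their field elements depends only on the bits read in multiplying layers. One full run of these layers multiplies it by $\gamma^e$, with $e$ uniform in $\{0,\dots,N-1\}$. So it takes any given value with probability at most $2/N$, and the bound follows.

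Suppose they are in different layers. The non-adding layers form an arc of length at most $3r/2$ in a cycle of length $9r$. So there are $3r$ consecutive positions of $w$ at which both computations are in adding layers. Fix all other bits. The pair of field elements is uniform on $\F^2$ after these positions, and the rest of $w$ acts bijectively.
\end{proof}

The \emph{source} runs $A$ on random bits. In a checking layer it produces the expected bit with probability $7/8$. Elsewhere its bits are uniform. Checking bits do not affect the state, so under the source too, the state after at least $\ell$ steps is uniform on its layer.

Put $\Lambda=2^{8t}\le N^{32\beta}$. From any state, the source gives each word of length at most $2\ell$ its uniform probability up to a factor $\Lambda$. We write $Y\lesssim Z$ if $Y\le\Lambda^cZ$ for large $r$, where $c$ is an absolute constant independent of $\beta$. This notation absorbs all factors polynomial in $r$.

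\subsection{Smaller Automata Get Lost}

Let $C$ be any deterministic automaton with fewer than $s$ states, reading the source. The pairs $(m,u)$, where $m$ is the state of $C$ and $u$ that of $A$, form a Markov chain. Let $\pi$ be any stationary distribution of this chain, and write $\pi(m)$ for its first marginal. Put $\theta=N^{-1/3}$. Call a pair \emph{confident} if $\pi(m,u)>\theta\pi(m)$, and \emph{unsure} otherwise.

\begin{lemma}\label{lem:lost}
If $\beta$ is small enough and $r$ is large, then the confident pairs have total probability $\xi<N^{-1/12}$, for every such $C$ and $\pi$.
\end{lemma}

\begin{proof}
We work with the two-sided stationary chain. The notation $\Pr_w$ refers to a uniform word $w$, of length $\ell$ unless stated otherwise.

\emph{Confidence changes rarely.} Each $m$ lies in fewer than $1/\theta$ confident pairs. So by Lemma \ref{lem:mix}, for $u\ne u'$ and words of any length at least $\ell$,
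\begin{equation}\label{eq:two}
\Pr_w[(mw,uw)\text{ and }(mw,u'w)\text{ are both confident}]\le s\theta^{-2}\cdot2/N^2=18r\theta.
\end{equation}
Fix $j$ with $\ell\le j\le2\ell$. For $|w|=j$ and $\pi(m)>0$, let $Z_m(w)$ be the sum of $\pi(u\mid m)$ over those $u$ for which $(m,u)$ is unsure and $(mw,uw)$ is confident. Expanding the square and using \eqref{eq:two} gives $\E_wZ_m^2\le\theta+18r\theta$. Hence the probability of being unsure now and confident $j$ bits later is $\lesssim N^{-1/6}$. By stationarity, the opposite change has the same probability:
\begin{equation}\label{eq:flow}
\Pr[\text{confident now, unsure }j\text{ bits later}]\lesssim N^{-1/6}.
\end{equation}

Call $(m,u)$ \emph{stable} if $\Pr_w[(mw,uw)\text{ is confident}]>2/3$. An unstable pair is unsure $\ell$ bits later with probability at least $1/(3\Lambda)$ under the source. So \eqref{eq:flow} gives
\begin{equation}\label{eq:unstable}
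\Pr[\text{confident and unstable}]\lesssim N^{-1/6}.
\end{equation}
Call a pair \emph{right} if it is confident and stable, and \emph{wrong} otherwise. By \eqref{eq:two}, each $m$ lies in at most one right pair. If it lies in one, we denote that pair by $(m,\phi(m))$.

\emph{The deficit.} From now on, time is counted in blocks of $\ell$ bits. Let $R_j$, $W_j$ and $U_j$ be the events that the pair at time $j$ is right, wrong and unsure. A block $w$ read from $m$ is \emph{regular} if $\phi(m)$ and $\phi(mw)$ are defined and $\phi(mw)=\phi(m)w$. A block with right pairs at both ends is regular. Since $w$ permutes the states of $A$, a block with a right pair at exactly one end is irregular.

Let $\iota(m)=\Pr_w[w\text{ is irregular from }m]$. For a state $v$ of $A$, let $\iota_v$ be the least $\iota(m)$ with $\phi(m)=v$, or $1$ if there is no such $m$. Put $\Delta=\sum_v\iota_v$. Because $C$ has fewer states than $A$,
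\begin{equation}\label{eq:deficit}
\Delta\ge1\qquad\text{and}\qquad\sum_m\iota(m)\le\Delta.
\end{equation}
For the second inequality, choose one minimising $m$ for each $v$ in the range of $\phi$. The remaining states of $C$ are fewer than the states of $A$ outside that range.

By Lemma \ref{lem:mix}, the probability that a block is regular and ends at a given $m$ is at most $\Lambda/N$. So a regular block is followed by an irregular one with probability at most $\Lambda^2\Delta/N$. By stationarity,
\begin{equation}\label{eq:irr}
\Pr[\text{a block is irregular and the next is regular}]\lesssim\Delta/N.
\end{equation}

Mark time $j$ as \emph{good} if $R_j$ and $R_{j+1}$ hold, and as \emph{lost} if $U_j$ holds. Other times are unmarked. A \emph{loss} occurs at a lost time whose previous marked time is good. A \emph{recovery} occurs at a good time whose previous marked time is lost. Losses and recoveries alternate, so they occur at time $0$ with the same probability $\rho$. Assume for a contradiction that $\xi\ge N^{-1/12}$.

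\emph{Losses are frequent.} The confident pairs in some layer of $A$ have probability at least $\xi/P$. Use \eqref{eq:flow} with $\ell\le j<\ell+P$ to pass to any other layer, and then use \eqref{eq:flow} and \eqref{eq:unstable} once more. For small $\beta$, we find that for every layer, time $0$ is good and in that layer with probability at least $\xi/(2P)$.

Given the history up to time $1$, the state $v$ of $A$ at time $2$ is uniform on that layer. If the pair at time $2$ is right, then the next block is irregular with probability at least $\iota_v/\Lambda$, and in that case $W_3$ holds. Any wrong pair is unsure, or else becomes unsure one block later with probability at least $1/(3\Lambda)$. So, whatever the pair at time $2$, one of $U_2,U_3,U_4$ holds with probability at least $\iota_v/(3\Lambda^2)$. In that case a loss occurs at time $2$, $3$ or $4$. Summing over the layers and over $v$ gives
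\begin{equation}\label{eq:loss}
N^{-1/12}\,\Delta/N\lesssim\rho.
\end{equation}

\emph{Recoveries are rare.} A recovery at time $0$ implies $W_{-1}$, $R_0$ and $R_1$. If the previous marked time is earlier than $-3$, then one of the pairs at times $-2$ and $-3$ is wrong, and it is confident because that time is unmarked. So it suffices to bound two kinds of event.

The first is $U_{-i}\cap W_{-1}\cap R_0\cap R_1$, for $i\in\{1,2,3\}$. Fix the state $m$ of $C$ at time $-i$ and the next $i+1$ blocks. The event requires the last two blocks to be irregular and regular respectively, which depends only on these data. At most one state $u$ of $A$ at time $-i$ leads to $R_0$, and the event requires $\pi(m,u)\le\theta\pi(m)$. Passing to uniform words and back costs a factor $\Lambda^8$. By \eqref{eq:irr}, the probability is $\lesssim\theta\Delta/N$.

The second is that the pair at time $-i$ is confident and unstable, for $i\in\{2,3\}$, and that $W_{-1}\cap R_0$ holds. Let $\kappa(v)$ be the largest value of $\Pr_w[(mw,vw)\text{ is right}]$ over all $m$ for which $(m,v)$ is wrong, or $0$ if there is no such $m$. For each $m$ and $w$, at most one $v$ makes $(mw,vw)$ right. If $(m,v)$ is wrong for this $v$, then $w$ is irregular from $m$. Hence $\sum_v\kappa(v)\le\sum_m\iota(m)\le\Delta$. Given the history up to time $-i$, the state of $A$ at time $-1$ is uniform on its layer. By \eqref{eq:unstable}, the probability is $\lesssim N^{-1/6}\Delta/N$.

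Thus $\rho\lesssim N^{-1/6}\Delta/N$. As $\Delta>0$, comparison with \eqref{eq:loss} gives $N^{1/12}\le\Lambda^c\le N^{32\beta c}$ for an absolute constant $c$. This is false for small $\beta$.
\end{proof}

\subsection{Compression Ratios}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Fix $\beta$ as in Lemma \ref{lem:lost}. Let $C$ be an ILFST with fewer than $s$ states, and let $\pi$ be stationary for the joint chain. Condition on $A$ being in layer $0$. Let $m$ be the state of $C$, and let $x$ be the next $P$ bits. All $o(1)$ terms below are as $r\to\infty$, uniformly in $C$ and $\pi$.

We first show that $x$ is nearly uniform given $m$. The first $P-t$ bits of $x$ are a uniform seed, which selects an affine map of $\F$. The expected bits are the first $t$ coordinates of the image of $a$. For $a\ne a'$, the two images agree in these coordinates for at most $2^{r-t}$ of the $2^r$ exponents $e$. So this hash family is universal.

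Let $p_m(a)=P\,\pi(m,(0,a))$ if this pair is unsure, and $p_m(a)=0$ otherwise. Let $|p_m|$ be the total mass of $p_m$. We use the leftover hash lemma \cite{ILL} in the following form: under $p_m$, the seed and the hash are within $\ell_1$-distance $(2^t\sum_ap_m(a)^2)^{1/2}$ of the uniform measure of mass $|p_m|$. As $p_m(a)\le P\theta\pi(m)$, these distances sum to at most
\[
\sum_m\big(2^tP\theta\,\pi(m)\,|p_m|\big)^{1/2}\le(2^tP\theta)^{1/2}=o(1).
\]
The confident pairs have conditional probability at most $P\xi=o(1)$, by Lemma \ref{lem:lost}. Flipping checking bits independently does not increase the distance. So $(m,x)$ is within distance $o(1)$ of a pair in which $x$ is uniform and independent of $m$. By Fano's inequality, the conditional entropy $h$ of $x$ given $m$ is at least $(1-o(1))P$.

Next, the expected output of $C$ on $x$ is at least $h$. To see this, consider a second process which repeatedly draws $P$ bits from the law of $x$ given the current state of $C$, and feeds them to $C$. Started from the law of $m$, it is stationary and has the same expected output per pass. Given the initial state, $q$ passes have entropy $qh$. They are determined by the initial state, the output and the final state. So their expected output is at least $qh-\log s-O(\log q)$, where the last term accounts for the length of the output. Now let $q\to\infty$.

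Finally, run the source from $(0,0)$. Almost surely, the empirical distribution of the joint chain converges to a stationary one. So the compression ratio of $C$ almost surely has a limit of at least $1-o(1)$. There are finitely many transition graphs with fewer than $s$ states. For each, the vectors of output lengths of ILFSTs have finitely many minimal elements, by Dickson's lemma. So $\Cfs{s-1}$ is a minimum over finitely many machines, and the first inequality of the theorem holds almost surely.

Let $A_r$ be given by Lemma \ref{lem:check} applied to $A$ with $g=4$. It is strongly connected by Lemma \ref{lem:mix}. Its expected output per pass is $P-t+t/4+3t/8$, so almost surely its ratio tends to $1-t/(24r)$. Take $\alpha=\beta/7$, and let $X_r$ be an outcome of the source with both properties.
\end{proof}

\section{Separation from Pushdown and Lempel-Ziv Depth}

It remains to join the examples into one sequence. As in \cite{JM}, each requirement receives infinitely many rapidly growing stages, and incompressible stages rule out the two almost-everywhere notions of depth.

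\begin{theorem}\label{thm:main}
There are a constant $\alpha_0>0$ and a sequence $S$, which is neither PD-deep nor LZ-deep, such that for every $0<\varepsilon<1/2$:
\begin{enumerate}
\item $(\forall^\infty k)(\exists^\infty n)\ \ \Dfs{k}(S\uh n)-\Dfs{(1+\varepsilon)k}(S\uh n)\ge(1-\varepsilon)n$;
\item $(\forall^\infty k)(\exists^\infty n)\ \ \Dfs{k}(S\uh n)-\Dfs{k+w(k)}(S\uh n)\ge(1/2-\varepsilon)n$;
\item $(\forall^\infty s)(\exists^\infty n)\ \ \Cfs{s}(S\uh n)-\Cfs{s+w(s)}(S\uh n)\ge(1-\varepsilon)n$;
\item $(\exists^\infty s)(\exists^\infty n)\ \ \Cfs{s}(S\uh n)-\Cfs{s+1}(S\uh n)\ge\alpha_0n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build $S$ in stages of three kinds. Infinitely many stages are devoted to each large $M$, to each large $r$, and to incompressibility.
\begin{itemize}
\item In a stage for $M$, append a string that returns the ILFST of Theorem \ref{thm:strings}(5) to its start state. Then append a power of $z_M$.
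\item In a stage for $r$, append a string that returns $A_r$ to its start state. Then append a prefix of $X_r$.
\item In the remaining stages, append a string $y$ with $K(y)\ge|y|$.
\end{itemize}
In stage $j$, make the last string appended at least $j$ times as long as everything before it. In the first two kinds of stage, also make it at least $j$ times as long as the output of the stage's ILFST on everything before it. We let $n$ range over the ends of stages.

For the first three parts, apply Theorem \ref{thm:strings} with $\varepsilon/4$ in place of $\varepsilon$. For part 1, choose the least $M$ with $(1-\varepsilon/4)4M\log M\ge k$. For large $k$, the size $k'$ in Theorem \ref{thm:strings}(4) is then at most $(1+\varepsilon)k$. At the ends of the stages for $M$, the difference is at least $(1-\varepsilon/2-o(1))n$.

For part 2, choose the least $M$ with $4M\log M-8ML^4\ge k$. Then $k'-k=O(ML^4)$, which is at most $w(k)$ for large $k$. For part 3, choose the least $M$ with $M(1-2L^4/\log M)\ge s$. The ILFST of Theorem \ref{thm:strings}(5) then has $s+O(ML^4/\log M)\le s+w(s)$ states. In both cases the difference is bounded in the same way.

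Part 4 follows from Theorem \ref{thm:one}, with $s=9r2^r-1$ and $\alpha_0=\alpha/2$.

At the ends of the incompressible stages, $K(S\uh n)\ge n-o(n)$. A prefix can be computed from its Lempel-Ziv encoding. It can also be computed from the output and final state of any fixed lossless pushdown compressor. So none of these beats the identity by more than $o(n)$ bits on those prefixes, and $S$ is neither PD-deep nor LZ-deep.
\end{proof}

By part 1, $S$ attains every finite-state depth level below $1$. By Theorem \ref{thm:lower}, the function $w(k)$ in part 2 cannot be replaced by any function that is $o(k/\log k)$, for any sequence and any positive level.

\end{document}
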